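# A Singular Value Criterion for the Step Sizes of the Shrinking Projection Method with Convergent Anchors

Claude

*Autonomous unpublished manuscript*

We determine how small the step sizes $\lambda_n\in(0,\|A\|^{-2}]$ may be in the shrinking projection method of Akashi, Kimura and Takahashi, whose anchors form an arbitrary convergent sequence. Fix a nonzero bounded linear operator $A$ between Hilbert spaces, with singular values $s_k$. The method converges strongly to a solution of every consistent problem $Az\in F(T)$ with $T$ nonexpansive, for all starting points and convergent anchors, if and only if
$$\sum_{n}\sqrt{\lambda_n}\,\prod_{k}\min\{1,K\sqrt{\lambda_n}/s_k\}=\infty\quad\text{for some }K>0.$$
Otherwise, every point which does not solve a given consistent equation $Az=b$ is the limit of some run. If an arbitrary maximal monotone constraint is also allowed, the exact condition is $\sum_n\lambda_n^{(d+1)/2}=\infty$ on a domain of finite dimension $d$, and $\limsup_n\lambda_n>0$ on a domain of infinite dimension.

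*Keywords:* Shrinking projection method, split feasibility problem, step size, singular value, entropy number, maximal monotone operator

*2020 Mathematics Subject Classification:* 47H05, 47H09, 47J25, 47B06

## 1. Introduction

Let $A:H_1\to H_2$ be a nonzero bounded linear operator between real Hilbert spaces. The split feasibility problem of Censor and Elfving [3] asks for a point of one closed convex set whose image under $A$ lies in another. More generally, let $B$ be a maximal monotone operator on $H_1$ with resolvents $J_\lambda=(I+\lambda B)^{-1}$, and let $T:H_2\to H_2$ be nonexpansive with fixed point set $F(T)$. One then seeks a point of
$$S=B^{-1}0\cap A^{-1}F(T);$$
see [11]. We always assume that $S\neq\emptyset$.

For this problem, Akashi, Kimura and Takahashi [1] gave the following version of the shrinking projection method of Takahashi, Takeuchi and Kubota [10]. Take step sizes $0<\lambda_n\le\|A\|^{-2}$, anchors $u_n\to u$ in $H_1$, a point $x_1\in H_1$ and $C_1=H_1$, and put
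$$
\begin{aligned}
y_n&=J_{\lambda_n}\big(x_n-\lambda_nA^*(I-T)Ax_n\big),\\
C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}u_{n+1},
\end{aligned}\tag{1}
$$
where $P_C$ denotes the metric projection onto $C$. We call $\{\lambda_n\}$ *admissible* for $(B,T,A)$ if $x_n\to P_Su$ strongly for every $x_1$ and every convergent sequence of anchors. Theorem 3.3 of [1] states that $\{\lambda_n\}$ is admissible whenever
$$\limsup_{n\to\infty}\lambda_n>0.\tag{2}$$

For a constant anchor, the standard estimate $\sum_n\|x_n-y_n\|^2<\infty$ (see, e.g., [4, Theorem 22]) shows that $\sum_n\lambda_n^2=\infty$ is enough. This estimate is not available for arbitrary convergent anchors. Other perturbations of the method have been studied; see [8] and its references. To our knowledge, however, no necessary and sufficient condition on the step sizes in (1) has been given.

The closest geometric work is that of Artstein, Milman, Szarek and Tomczak-Jaegermann [2]. They consider finite sequences in which each point is separated by a fixed amount from the convex hull of its predecessors, and they compare the logarithm of the maximal length with metric entropy. The iterates of (1), read backwards, are separated in a similar way. Here, though, the separations vary in a prescribed order and the separating functionals are dictated by the problem.

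In this paper we find out exactly how far (2) can be weakened. Let $s_1\ge s_2\ge\cdots$ be the singular values of $A$, and put
$$N_A(t)=\prod_{k=1}^\infty\max\{1,s_k/t\}\in[1,\infty],\qquad t>0.$$
With the convention $1/\infty=0$, our condition is
$$\sum_{n=1}^\infty\frac{\sqrt{\lambda_n}}{N_A(K\sqrt{\lambda_n})}=\infty\quad\text{for some }K>0.\tag{3}$$
We first prove that, for $B=0$, the step sizes are admissible for all $T$ if and only if (3) holds. Neither compactness of $A$ nor monotonicity of $\{\lambda_n\}$ is assumed. We then obtain the exact condition when $B$ is also arbitrary.

As applications, we find the exact condition for each individual problem $Az\in Q$ with $Q$ closed and convex and $A$ of finite rank, and we relate (3) to entropy numbers. For instance, if $B=0$, $A$ is the Volterra operator and $\{\lambda_n\}$ is nonincreasing, then the exact replacement for (2) is $\limsup_n\lambda_n(\log n)^2>0$.

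## 2. Preliminaries

Put $c=\|A\|$. Replacing $A$, $T$, $B$, $\lambda_n$ by $A/c$, $c^{-1}T(c\,\cdot)$, $c^{-2}B$, $c^2\lambda_n$ changes neither the iterates nor the validity of our conditions. Hence **in this section and in all proofs we assume $\|A\|=1$ and $0<\lambda_n\le1$.** We write $\omega_j$ for the volume of the unit ball of $\mathbb R^j$, with $\omega_0=1$. Note that $\omega_j\le2\omega_{j-1}$.

The singular values of a bounded linear operator $G$ between Hilbert spaces are
$$s_k(G)=\sup_{\dim V=k}\ \min_{x\in V,\ \|x\|=1}\|Gx\|,$$
with $s_k(G)=0$ if $k$ exceeds the dimension of the domain. We use two consequences of the spectral theorem.

- If $G$ is compact, then $s_k(G)\to0$ and $Gx=\sum_ks_k(G)\langle x,e_k\rangle f_k$, where $\{e_k\}$ and $\{f_k\}$ are orthonormal systems indexed by those $k$ with $s_k(G)>0$.
- If $G$ is not compact, then it is bounded below on an infinite-dimensional subspace. Thus $\inf_ks_k(G)>0$, and $N_G(t)=\infty$ for small $t$.

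In both cases,
$$N_G(t)=\sup_{j\ge0}\ \prod_{k=1}^j\frac{s_k(G)}{t}.\tag{4}$$

**Lemma 2.1.** *Condition (2) implies (3), and the two are equivalent if $A$ is not compact. If $A$ has finite rank $r$, then (3) is equivalent to $\sum_n\lambda_n^{(r+1)/2}=\infty$.*

*Proof.* Under (2) there is $K$ with $K\sqrt{\lambda_n}\ge1$ for infinitely many $n$, and the corresponding terms of (3) are at least $1/K$. Now let $\lambda_n\to0$. If $A$ is not compact, then for each $K$ the terms of (3) eventually vanish. If $A$ has rank $r$, then $N_A(t)=s_1\cdots s_r\,t^{-r}$ for small $t$. □

The first part of the proof of [1, Theorem 3.3] does not use (2). It shows that (1) is well defined, that $S\subset C_0:=\bigcap_nC_n$, and that
$$x_n\to z_0:=P_{C_0}u.$$
Since $x_m\in C_{n+1}$ for $m>n$, we also have
$$2\langle x_n-x_m,x_n-y_n\rangle\ge\|x_n-y_n\|^2,\qquad n<m.\tag{5}$$
Conversely, suppose that a convergent sequence $\{x_n\}$ satisfies (5), with $y_n$ defined by the first line of (1). Then $x_m\in C_m$ for all $m$, so the sequence is generated by (1) with the anchors $u_n=x_n$.

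If $B=0$ and $w_n=(I-T)Ax_n$, then (5) reads
$$2\langle Ax_n-Ax_m,w_n\rangle\ge\lambda_n\|A^*w_n\|^2,\qquad n<m.\tag{6}$$

**Lemma 2.2.** *If $\{x_n\}$ is generated by (1) and $\liminf_n\|x_n-y_n\|/\lambda_n=0$, then $x_n\to P_Su$.*

*Proof.* Put $U=A^*(I-T)A$. By (5), $\|x_n-y_n\|\le2\|x_n-x_{n+1}\|$, so $y_n\to z_0$. We have $(x_n-y_n)/\lambda_n-Ux_n\in By_n$, and the graph of $B$ is closed. Passing to a subsequence gives $0\in Uz_0+Bz_0$. Since $S\ne\emptyset$, we have $(U+B)^{-1}0=S$; see [11] or [1, Lemma 2.5]. Hence $P_{C_0}u=z_0\in S\subset C_0$, which gives $z_0=P_Su$. □

The next lemma will turn our constructions into runs of the method.

**Lemma 2.3.** *Let $B=0$ and $T=P_Q$, where $Q\subset H_2$ is closed and convex and $A^{-1}Q\neq\emptyset$. Suppose that $\{x_n\}_{n\ge n_0}$ converges to $u\notin A^{-1}Q$ and that $w_n=(I-P_Q)Ax_n$ satisfies*
$$\|w_n\|^2-\|w_m\|^2+\|w_n-w_m\|^2\ge\lambda_n\|w_n\|^2\tag{7}$$
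*for $m>n\ge n_0$. Then $x_1,\dots,x_{n_0-1}$ can be chosen so that $\{x_n\}$ is generated by (1) with $u_n=x_n$.*

*Proof.* The left side of (7) equals $2\langle w_n-w_m,w_n\rangle$. The convex function $x\mapsto\operatorname{dist}(Ax,Q)$ is not constant on $H_1$, so it is unbounded. Thus, for $n=n_0-1,\dots,1$ in turn, we can choose $x_n$ with $\|w_n\|\ge2\sup_{m>n}\|w_m\|$. As $\lambda_n\le1$, inequality (7) then holds for all $n<m$.

The characterization of the projection gives $\langle P_QAx_n-P_QAx_m,w_n\rangle\ge0$. Therefore
$$2\langle Ax_n-Ax_m,w_n\rangle\ge2\langle w_n-w_m,w_n\rangle\ge\lambda_n\|A^*w_n\|^2,$$
which is (6). □

The following two lemmas attach disjoint sets to the iterates. The first passes to an outer parallel body, a device familiar from Dudley's approximation of convex sets [5].

**Lemma 2.4.** *Let $\{x_n\}$ be bounded in $\mathbb R^d$, and let $v_n\in\mathbb R^d$ satisfy $2\langle x_n-x_m,v_n\rangle\ge\|v_n\|^2$ for $n<m$. Then $\sum_n\|v_n\|^{(d+1)/2}<\infty$.*

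*Proof.* After scaling, $\|x_n\|\le1/2$, and hence $\eta_n:=\|v_n\|/2\le1$. For $v_n\neq0$, put $\xi_n=v_n/\|v_n\|$ and consider the cap
$$\{z:\|z-x_n\|\le1,\ \langle z-x_n,\xi_n\rangle>1-\eta_n\}.$$
If $m>n$ and $\|z-x_m\|\le1$, then $\langle z-x_n,\xi_n\rangle\le1-\eta_n$. So the caps are disjoint subsets of a ball of radius $3/2$. The $n$th cap contains an open cone of height $\eta_n$ and base radius $\sqrt{\eta_n}$, whose volume is $\omega_{d-1}\eta_n^{(d+1)/2}/d$. □

**Lemma 2.5.** *Let $a_n,w_n$ be points of a Hilbert space and let $\eta_n>0$. Suppose that $\langle a_n-a_m,w_n\rangle\ge\eta_n$ and $\|w_n-w_m\|\le2\|a_n-a_m\|$ for $n<m$. Then the sets*
$$\Lambda_n=\{a:\ 3\|a-a_n\|^2<\langle a_n-a,w_n\rangle<\eta_n-\|a-a_n\|^2\}$$
*are pairwise disjoint.*

*Proof.* Let $n<m$ and $a\in\Lambda_m$. With $\alpha=\|a-a_n\|$ and $\beta=\|a-a_m\|$,
$$
\begin{aligned}
\langle a_n-a,w_n\rangle&=\langle a_n-a_m,w_n\rangle+\langle a_m-a,w_m\rangle+\langle a_m-a,w_n-w_m\rangle\\
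&\ge\eta_n+3\beta^2-2\beta(\alpha+\beta)\ \ge\ \eta_n-\alpha^2 .
\end{aligned}
$$
Hence $a\notin\Lambda_n$. □

For the counterexamples we must place objects of different sizes in a prescribed order. We use the area argument of greedy list scheduling; compare Garey and Graham [6].

**Lemma 2.6.** *Let $(X,\mu)$ be a probability space and let $\Gamma\subset\mathbb N$ be finite. For $n\in\Gamma$ and $p\in X$, let $O_n(p)\subset X$ be measurable with $\mu(O_n(p))\le q_n$. Then there are $p_n\in X$ and $\theta_n\ge0$ $(n\in\Gamma)$ such that $\sum_{n\in\Gamma}\theta_n\le\sum_{n\in\Gamma}\lambda_nq_n$ and, for $n<m$ in $\Gamma$,*
$$p_m\notin O_n(p_n)\qquad\text{or}\qquad\sum_{i\in\Gamma,\ n\le i<m}\theta_i\ge\lambda_n .$$

*Proof.* Relabel $\Gamma$ as $\{1,\dots,\ell\}$, preserving the order. Put $\tau_1=0$ and take any $p_1$. Given $\tau_n$ and $p_n$ for $n<m$, let $\tau_m$ be the least $\tau\ge\tau_{m-1}$ such that
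$$\sum_{n<m:\ \tau<\tau_n+\lambda_n}q_n<1 .$$
It exists because the left side is a right-continuous step function which eventually vanishes. The sets $O_n(p_n)$ with $n<m$ and $\tau_m<\tau_n+\lambda_n$ do not cover $X$, and we choose $p_m$ outside them.

By minimality of each $\tau_m$, the function $\sum_nq_n\mathbf 1_{[\tau_n,\tau_n+\lambda_n)}$ is at least $1$ on $[0,\tau_\ell)$. Integration gives $\tau_\ell\le\sum_n\lambda_nq_n$. It remains to put $\theta_n=\tau_{n+1}-\tau_n$ for $n<\ell$ and $\theta_\ell=0$. □

**Lemma 2.7.** *Let $G:W\to H_2$ be a bounded linear operator on a Hilbert space $W$, where $G=0$ and $W=\{0\}$ are allowed. Suppose that $\lambda_n\to0$ and*
$$\sum_{n=1}^\infty\frac{\lambda_n}{N_G(K\sqrt{\lambda_n})}<\infty\quad\text{for every }K>0.\tag{8}$$
*Then for every $M>0$ there are $p_n\to0$ in $W$ and a nonincreasing sequence $h_n\to0$ such that*
$$h_n-h_m+\|Gp_n-Gp_m\|^2\ge M\lambda_n,\qquad n<m.\tag{9}$$

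*Proof.* By scaling $p_n$ and $h_n$, it suffices to treat $M=1$. If $G$ is not compact, take $c>0$ and an orthonormal sequence $\{e_n\}$ in a subspace on which $\|Gx\|\ge c\|x\|$. Then $p_n=c^{-1}\sqrt{\lambda_n}\,e_n$ and $h_n=0$ satisfy (9). So let $G$ be compact, and write $\|Gp\|^2=\sum_k\sigma_k^2\langle p,e_k\rangle^2$ with $\sigma_k=s_k(G)$.

*Step 1.* Fix $K>0$ and a finite interval $\Gamma\subset\mathbb N$. We construct $p_n\in W$ and $\theta_n\ge0$ $(n\in\Gamma)$ with
$$\|p_n\|\le\frac4K,\qquad\sum_{n\in\Gamma}\theta_n\le\sum_{n\in\Gamma}\frac{\lambda_n}{N_G(K\sqrt{\lambda_n})},\tag{10}$$
such that, for $n<m$ in $\Gamma$,
$$\sum_{n\le i<m}\theta_i+\|Gp_n-Gp_m\|^2\ge\lambda_n.\tag{11}$$

Put $\delta=2/K$. Let $\Gamma_j$ consist of those $n\in\Gamma$ for which exactly $j$ of the numbers $\sigma_k$ exceed $K\sqrt{\lambda_n}$. For $n\in\Gamma_0$ we have $N_G(K\sqrt{\lambda_n})=1$, and we put $p_n=0$ and $\theta_n=\lambda_n$. For $j\ge1$ with $\Gamma_j\ne\emptyset$, let
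$$X_j=\Big\{\delta e_j+\sum_{k=1}^j\xi_ke_k:\ \sum_{k=1}^j\xi_k^2\le\delta^2,\ \ \xi_1,\dots,\xi_{j-1}\le0,\ \ \xi_j\ge0\Big\}.$$
This set has $j$-dimensional volume $\omega_j(\delta/2)^j=\omega_jK^{-j}$. Give it the normalized volume $\mu$. For $n\in\Gamma_j$ and $p\in X_j$, the set
$$O_n(p)=\{p'\in X_j:\|Gp'-Gp\|^2<\lambda_n\}$$
lies in an ellipsoid with semi-axes $\sqrt{\lambda_n}/\sigma_k$, $k\le j$. Hence
$$\mu(O_n(p))\le\prod_{k=1}^j\frac{K\sqrt{\lambda_n}}{\sigma_k}=\frac1{N_G(K\sqrt{\lambda_n})}.$$

Apply Lemma 2.6 to each such $\Gamma_j$. Then (10) holds, and (11) holds if $n\in\Gamma_0$ or if $n$ and $m$ belong to the same $\Gamma_j$. In the remaining case, $n\in\Gamma_j$ with $j\ge1$ and $m\notin\Gamma_j$. Then $\langle p_n,e_j\rangle\ge\delta$ and $\langle p_m,e_j\rangle\le0$. So $\|Gp_n-Gp_m\|\ge\delta\sigma_j>2\sqrt{\lambda_n}$, and (11) holds again.

*Step 2.* Choose $1=n_1<n_2<\cdots$ such that, for $l\ge2$,
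$$\sup_{n\ge n_l}\lambda_n\le2^{-l},\qquad\sum_{n\ge n_l}\frac{\lambda_n}{N_G(l\sqrt{\lambda_n})}\le2^{-l}.$$
Apply Step 1 with $K=l$ to each block $\{n_l,\dots,n_{l+1}-1\}$. Then increase the last $\theta_n$ of each block by the largest $\lambda_n$ of that block. Now (11) also holds when $n$ and $m$ lie in different blocks. By (10), $p_n\to0$ and $\sum_n\theta_n<\infty$. Thus $h_n=\sum_{i\ge n}\theta_i$ gives (9). □

## 3. Main results

We begin with the sufficiency of (3).

**Theorem 3.1.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $T:H_2\to H_2$ be nonexpansive with $S=A^{-1}F(T)\neq\emptyset$. Suppose that $0<\lambda_n\le\|A\|^{-2}$ and that (3) holds. Then, for every $x_1\in H_1$ and all anchors $u_n\to u$, the sequence generated by (1) with $B=0$ converges strongly to $P_Su$.*

*Proof.* Under (2) this is contained in [1, Theorem 3.3]. So let $\lambda_n\to0$. Then $A$ is compact by Lemma 2.1, and we write $Ax=\sum_ks_k\langle x,e_k\rangle f_k$. Suppose that the limit $z_0$ differs from $P_Su$. We fix an arbitrary $K>0$ and show that the series in (3) converges.

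Put $a_n=A(x_n-z_0)$, $w_n=(I-T)Ax_n$ and $w=\lim_nw_n$. By Lemma 2.2,
$$\|A^*w\|=\lim_{n\to\infty}\|x_n-y_n\|/\lambda_n>0.$$
Hence $\langle w,f_{k_0}\rangle\ne0$ for some $k_0$ with $s_{k_0}>0$. Choose $\gamma\in(0,1]$ such that, for all large $n$,
$$\|A^*w_n\|\ge\gamma,\qquad\gamma\le|\langle w_n,f_{k_0}\rangle|\le\|w_n\|\le1/\gamma.\tag{12}$$
Put
$$t_n=\frac{\gamma\sqrt{\lambda_n}}{10},\qquad\delta=\frac{\gamma}{60K}.$$
Choose $n_0$ such that, for $n\ge n_0$, we have (12) and
$$\|x_n-z_0\|\le\gamma^2\delta/2,\qquad56t_n\le\gamma,\qquad t_n<\delta s_{k_0}.\tag{13}$$
Only indices $n\ge n_0$ are considered below.

By (6) and (12), $\langle a_n-a_m,w_n\rangle\ge50t_n^2$ for $n<m$. Since $T$ is nonexpansive, $\|w_n-w_m\|\le2\|a_n-a_m\|$. Thus the sets $\Lambda_n$ of Lemma 2.5, with $\eta_n=50t_n^2$, are disjoint. We next find a cylinder in a finite-dimensional section of each $\Lambda_n$.

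Let $j=j(n)$ be the number of indices $k$ with $\delta s_k>t_n$, so that $k_0\le j<\infty$. Let $P$ be the orthogonal projection onto $V_j=\operatorname{span}\{f_1,\dots,f_j\}$. Put $g=Pw_n$ and $\zeta=\langle a_n-Pa_n,w_n\rangle$. By (12) and (13),
$$\gamma\le\|g\|\le\frac1\gamma,\qquad\|a_n-Pa_n\|\le s_{j+1}\|x_n-z_0\|\le\frac{\gamma^2t_n}2,\qquad|\zeta|\le\frac{\gamma t_n}2.$$
Let $Z_n\subset V_j$ consist of the points
$$a=Pa_n+v-\sigma\frac{g}{\|g\|^2},\qquad v\in V_j\cap g^\perp,\quad\|v\|\le t_n,\quad27t_n^2<\zeta+\sigma<28t_n^2 .$$
For such a point, $|\sigma|\le\gamma t_n/2+28t_n^2\le\gamma t_n$. Hence $\|a-Pa_n\|\le2t_n$ and $\|a-a_n\|\le3t_n$. Since $\langle a_n-a,w_n\rangle=\zeta+\sigma$, we obtain $Z_n\subset\Lambda_n$. Moreover,
$$\operatorname{vol}_j(Z_n)=\omega_{j-1}t_n^{j-1}\frac{t_n^2}{\|g\|}\ge\gamma\,\omega_{j-1}t_n^{j+1}.$$

Let $\mathcal E_j\subset V_j$ be the centered ellipsoid with semi-axis $\delta s_k$ in the direction $f_k$, $k\le j$. It contains $Pa_n$, and it contains the centered ball of radius $t_n$ in $V_j$. Therefore $Z_n\subset3\mathcal E_j$. The cylinders with $j(n)=j$ are disjoint, so
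$$\gamma\,\omega_{j-1}\sum_{j(n)=j}t_n^{j+1}\le\omega_j\prod_{k=1}^j(3\delta s_k).$$
Since $t_n/(6\delta)=K\sqrt{\lambda_n}$, it follows from (4) and $\omega_j\le2\omega_{j-1}$ that
$$\sum_{j(n)=j}\frac{t_n}{N_A(K\sqrt{\lambda_n})}\le\sum_{j(n)=j}t_n\prod_{k=1}^j\frac{t_n}{6\delta s_k}\le\frac{2^{1-j}}{\gamma}.$$
Summing over $j\ge1$, we see that the series in (3) converges. As $K$ was arbitrary, this contradicts (3). □

When (3) fails, the method can converge to any prescribed non-solution, even for a linear equation.

**Theorem 3.2.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator. Suppose that $0<\lambda_n\le\|A\|^{-2}$ and that (3) fails. Let $b\in A(H_1)$, let $T$ be the constant mapping with value $b$, and let $B=0$. Then, for every $u\in H_1$ with $Au\neq b$, there are $x_1\in H_1$ and anchors $u_n\to u$ for which the sequence generated by (1) converges strongly to $u$.*

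*Proof.* By Lemma 2.1, $\lambda_n\to0$. Write $b=A\bar x$ and $w=Au-b\neq0$, and put
$$W=\{p\in H_1:\langle Ap,w\rangle=0\},\qquad G=A|_W .$$
Every subspace of $H_1$ of dimension $k+1$ meets $W$ in dimension at least $k$. Hence $s_k(G)\ge s_{k+1}(A)$, and so $N_G(t)\ge tN_A(t)$ for $t\le1$. For each $K>0$ and all large $n$, this gives
$$\frac{\lambda_n}{N_G(K\sqrt{\lambda_n})}\le\frac1K\cdot\frac{\sqrt{\lambda_n}}{N_A(K\sqrt{\lambda_n})}.$$
Thus (8) holds. Take $\{p_n\}$ and $\{h_n\}$ from Lemma 2.7 with $M=\|w\|^2+1$.

Choose $n_0$ such that $h_n\le1$ and $\|Ap_n\|<\|w\|$ for $n\ge n_0$. For these $n$, define
$$\rho_n=\Big(1+\frac{h_n-\|Ap_n\|^2}{\|w\|^2}\Big)^{1/2},\qquad x_n=\bar x+\rho_n(u-\bar x)+p_n .$$
Then $x_n\to u$. The vector $w_n=Ax_n-b$ is the orthogonal sum $\rho_nw+Ap_n$. Therefore
$$\|w_n\|^2=\|w\|^2+h_n\le M,\qquad\|w_n-w_m\|\ge\|Gp_n-Gp_m\|.$$
Now (9) implies (7), and Lemma 2.3 with $Q=\{b\}$ finishes the proof. □

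Thus (3) is necessary and sufficient for $\{\lambda_n\}$ to be admissible for every consistent triple $(0,T,A)$. If $B$ also varies, the singular values of $A$ no longer affect the answer.

**Theorem 3.3.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator, let $d=\dim H_1$, and let $0<\lambda_n\le\|A\|^{-2}$. Then $\{\lambda_n\}$ is admissible for $(B,T,A)$ for all maximal monotone $B$ and nonexpansive $T$ with $S\neq\emptyset$ if and only if*
$$\sum_{n=1}^\infty\lambda_n^{(d+1)/2}=\infty\quad\text{when }d<\infty,\qquad\qquad\limsup_{n\to\infty}\lambda_n>0\quad\text{when }d=\infty.$$

*Proof.* For $d=\infty$, sufficiency is [1, Theorem 3.3]. For $d<\infty$, (5) and Lemma 2.4 give $\sum_n\|x_n-y_n\|^{(d+1)/2}<\infty$. If $\sum_n\lambda_n^{(d+1)/2}=\infty$, then $\liminf_n\|x_n-y_n\|/\lambda_n=0$, and Lemma 2.2 applies.

Conversely, suppose that the stated condition fails. Take $B=I$ and $T=I$, so that $S=\{0\}$. Then $y_n=x_n-\lambda_n'x_n$, where $\lambda_n'=\lambda_n/(1+\lambda_n)$. This is the iteration of Theorem 3.2 for the identity operator of $H_1$, with $b=0$ and step sizes $\lambda_n'\le\lambda_n$. By Lemma 2.1, condition (3) fails for these data. Hence Theorem 3.2 gives a run with a nonzero limit. □

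## 4. Applications

We first take $T=P_Q$. Under a finite-dimensionality assumption, the threshold can be found for each problem separately. Recall that the lineality space of a nonempty closed convex set $S$ is the closed subspace $\{v:S+\mathbb Rv=S\}$.

**Theorem 4.1.** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $Q\subset H_2$ be closed and convex. Suppose that $S=A^{-1}Q$ is nonempty and that its lineality space has finite codimension $r\ge1$. Then step sizes $0<\lambda_n\le\|A\|^{-2}$ are admissible for $(0,P_Q,A)$ if and only if $\sum_n\lambda_n^{(r+1)/2}=\infty$.*

The hypothesis holds whenever $A$ has finite rank and $\emptyset\ne S\ne H_1$.

*Proof.* Let $E$ be the orthogonal complement of the lineality space, and put $w(x)=(I-P_Q)Ax$. If $v\in E^\perp$, then $Q$ contains a translate of $\mathbb RAv$. Being closed and convex, it satisfies $Q+\mathbb RAv=Q$, and so $\langle w(x),Av\rangle=0$. Hence $A^*w(x)\in E$ for all $x$.

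In particular, $x_n-y_n\in E$ in every run. Lemma 2.4, applied to $\{P_Ex_n\}$, gives $\sum_n\|x_n-y_n\|^{(r+1)/2}<\infty$. Sufficiency now follows from Lemma 2.2.

Conversely, let $\sum_n\lambda_n^{(r+1)/2}<\infty$. The function $\varphi(x)=\|w(x)\|^2$ on $E$ is convex and continuously differentiable, with minimum $0$ and gradient $2A^*w(x)$. The level sets
$$D_h=\{x\in E:\varphi(x)\le1+h\},\qquad h\ge0,$$
have the same recession cone $R$ as $S\cap E$ [9, Theorem 8.7], and $R$ contains no line. Thus
$$\Omega=\{\xi\in E:\langle\xi,v\rangle<0\text{ for all }v\in R\setminus\{0\}\}$$
is a nonempty open convex cone.

For $\xi\in\Omega\setminus\{0\}$, the nonempty sets $\{x\in D_h:\langle\xi,x\rangle\ge c\}$ have no direction of recession and are therefore compact. So $\langle\xi,\cdot\rangle$ attains its maximum on $D_h$. The gradient of $\varphi$ is nonzero where $\varphi>0$. Hence, by the multiplier rule, every maximizer $x$ satisfies
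$$\varphi(x)=1+h,\qquad A^*w(x)\in(0,\infty)\,\xi.\tag{14}$$
The support function of $D_0$ is finite on $\Omega$, so it is differentiable at some unit vector $\xi_0\in\Omega$ [9, Theorem 25.5]. The maximizer $u$ of $\langle\xi_0,\cdot\rangle$ on $D_0$ is then unique. By (14), $u\notin S$ and $A^*w(u)=\kappa\xi_0$ with $0<\kappa\le1$.

Let $G$ be the identity of $E\cap\xi_0^\perp$. Since $N_G(t)=t^{1-r}$ for $t\le1$, condition (8) holds. Take $\{p_n\}$ and $\{h_n\}$ from Lemma 2.7 with $M=72/\kappa^2$. For large $n$ we have $\xi_n:=\xi_0+p_n\in\Omega$, and we let $x_n$ maximize $\langle\xi_n,\cdot\rangle$ on $D_{h_n}$.

We have $\langle\xi_n,x_n\rangle\ge\langle\xi_n,u\rangle$. If $\{x_n\}$ were unbounded, a subsequence of $\{x_n/\|x_n\|\}$ would converge to a unit vector $v\in R$ with $\langle\xi_0,v\rangle\ge0$, which is impossible. Every cluster point of $\{x_n\}$ maximizes $\langle\xi_0,\cdot\rangle$ on $D_0$. Hence $x_n\to u$.

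Put $w_n=w(x_n)$. By (14), $\|w_n\|^2=1+h_n$ and $A^*w_n=\kappa_n\xi_n$, where $\kappa_n=\langle A^*w_n,\xi_0\rangle\to\kappa$. Also $|\kappa_n-\kappa_m|\le\|w_n-w_m\|$ and
$$\kappa_n(p_n-p_m)=A^*(w_n-w_m)-(\kappa_n-\kappa_m)\xi_m .$$
For large $n$ we have $\kappa_n\ge\kappa/2$, $\|\xi_n\|\le2$ and $h_n\le1$. For large $n<m$ it follows that $\|w_n-w_m\|\ge(\kappa/6)\|p_n-p_m\|$, and (9) yields
$$\|w_n\|^2-\|w_m\|^2+\|w_n-w_m\|^2\ge\frac{\kappa^2}{36}M\lambda_n=2\lambda_n\ge\lambda_n\|w_n\|^2 .$$
By Lemma 2.3, some run of (1) converges to $u\notin S$. □

In what follows, $A$ is any nonzero bounded linear operator. We call $\{\lambda_n\}\subset(0,\|A\|^{-2}]$ *$A$-admissible* if it is admissible for every consistent triple $(0,T,A)$. By Theorems 3.1 and 3.2, this is equivalent to (3).

**Theorem 4.2.** *An $A$-admissible sequence tending to zero exists if and only if $A$ is compact. For $a>0$, the sequence $\lambda_n=\|A\|^{-2}n^{-a}$ is $A$-admissible if and only if $A$ has finite rank $r$ and $a\le2/(r+1)$.*

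*Proof.* If $A$ is compact, then $N_A$ is finite. Repeating each of the values $1,1/2,1/3,\dots$ sufficiently often gives (3) with $K=1$. If $A$ has infinite rank, then (3) and (4) imply $\sum_n\lambda_n^{(j+1)/2}=\infty$ for every $j$, which excludes $\lambda_n=n^{-a}$. The remaining assertions follow from Lemma 2.1. □

Finally, we give the criterion a form close to (2). Put
$$\varepsilon_n=\sup_{j\ge1}\Big(\frac{s_1\cdots s_j}{n}\Big)^{1/j}.$$
For compact $A$, Gordon, König and Schütt [7] showed that $\varepsilon_n$ is, up to an absolute factor, the least radius of $n$ balls covering the image of the unit ball. We do not need this fact in the proof.

**Theorem 4.3.** *Every $A$-admissible sequence satisfies*
$$\limsup_{n\to\infty}\frac{\lambda_n}{\varepsilon_n^2}>0.\tag{15}$$
*Conversely, if $\{\lambda_n\}\subset(0,\|A\|^{-2}]$ is nonincreasing and $\inf_ks_k^{1/k}>0$, then (15) implies that $\{\lambda_n\}$ is $A$-admissible.*

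*Proof.* We have $\inf_ks_k\le\varepsilon_n\le1$. Thus (3) and (15) both hold under (2), and both fail if $\lambda_n\to0$ and $A$ is not compact. So assume that $\lambda_n\to0$ and that $A$ is compact. By (4),
$$N_A(t)\le n\iff t\ge\varepsilon_n.\tag{16}$$

Suppose that (15) fails, and fix $K>0$. By (16), $n<N_A(2K\sqrt{\lambda_n})$ for large $n$. Hence, for large $l$, every $n$ with $2^{-l-1}<\sqrt{\lambda_n}\le2^{-l}$ satisfies $n<N_A(K2^{-l})$. Each such $n$ contributes at most $2^{-l}/N_A(K2^{-l})$ to the series in (3), so together they contribute at most $2^{-l}$. Thus (3) fails.

For the converse, take $q\in(0,1)$ with $s_k\ge q^k$ for all $k$. Given $t>0$, let $j$ be the number of indices $k$ with $s_k\ge q^{-2}t$. Then $q^{-2}t>s_{j+1}\ge q^{j+1}$. Comparing the first $j$ factors of the two products, we obtain
$$N_A(q^{-2}t)\le q^{2j}N_A(t)\le q^{-6}t^2N_A(t).$$
By (15) and (16), there is $K$ such that $N_A(K\sqrt{\lambda_n})\le n$ for infinitely many $n$. For these $n$, monotonicity gives
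$$\sum_{i=1}^n\frac{\sqrt{\lambda_i}}{N_A(q^{-2}K\sqrt{\lambda_i})}\ge\frac{n\sqrt{\lambda_n}}{N_A(q^{-2}K\sqrt{\lambda_n})}\ge\frac{q^6}{K^2\sqrt{\lambda_n}}.$$
The right side tends to infinity, so (3) holds. □

**Example 4.4.** Let $\{\lambda_n\}\subset(0,\|A\|^{-2}]$ be nonincreasing and let $\beta>0$. We write $\asymp$ for equality up to constant factors.

(i) If $s_k\asymp k^{-\beta}$, then $\varepsilon_n\asymp\sup_jj^{-\beta}n^{-1/j}\asymp(\log n)^{-\beta}$ for $n\ge2$. Hence $\{\lambda_n\}$ is $A$-admissible if and only if
$$\limsup_{n\to\infty}\lambda_n(\log n)^{2\beta}>0 .$$
The Volterra operator $(Ax)(t)=\int_0^tx(s)\,ds$ on $L^2(0,1)$ has $s_k=2/((2k-1)\pi)$. For this operator and $a>0$, the sequence $\lambda_n=(\log(n+2))^{-a}$ is therefore $A$-admissible exactly when $a\le2$.

(ii) If $s_k\asymp e^{-\beta k}$, then $\varepsilon_n\asymp\sup_je^{-\beta j/2}n^{-1/j}\asymp e^{-\sqrt{2\beta\log n}}$. The exact condition is
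$$\limsup_{n\to\infty}\lambda_n\,e^{\sqrt{8\beta\log n}}>0 .$$

**Remark 4.5.** Our necessity results concern arbitrary convergent anchors, as in [1], and they do not extend to constant anchors. If $u_n=u$ for all $n$, then for $n\ge2$,
$$\tfrac14\|x_n-y_n\|^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-u\|^2-\|x_n-u\|^2 .$$
By Lemma 2.2, the step sizes $\lambda_n=\|A\|^{-2}n^{-1/2}$ then always give $x_n\to P_Su$. Now let the rank of $A$ be infinite or at least $4$, and let $Az=b$ be consistent with $Au\neq b$. By Theorems 4.2 and 3.2, the same step sizes, with a suitable starting point and anchors converging to the same $u$, give $x_n\to u\notin S$.
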